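# Willems' fundamental lemma for linear descriptor systems with shortest causal experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noise-free samples the fundamental lemma needs for a regular discrete-time descriptor system with $m$ inputs and nilpotency index $s$. An experiment on such a system has to fix its inputs $s-1$ steps in advance. We construct a deterministic input rule which respects this restriction and needs neither a model nor the state dimension. Let the system be R-controllable, and let the window length $L$ be at least the observability index $\ell$ of its slow part. Then the resulting Hankel matrix spans the behavior with at most $m\max\{\ell+s-L,0\}$ redundant columns. In particular, its columns form a basis if $L\ge \ell+s$. If there are more than $m(s-1)$ outputs, no deterministic causal rule has a smaller worst-case redundancy. For every $L$, we also determine the least experiment length that can be guaranteed in terms of $m$, $s$ and the slow dimension alone. We close with consequences for predictive control.

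## I. Introduction

The fundamental lemma [1] represents the trajectories of length $L$ of a controllable linear system by the Hankel matrix of one recorded trajectory. Schmitz, Faulwasser and Worthmann [2] gave a version for regular, R-controllable descriptor systems with $m$ inputs, slow dimension $q$ and nilpotency index $s$. It assumes an input that is persistently exciting of order $L+q+s-1$ and has length $T\ge (m+1)(L+q+s)-1$.

Later work replaced $s$ by a structured nilpotency index [3]. Zhang et al. [4], following Yu et al. [5], removed controllability and replaced $q$ by the degree $\delta$ of the minimal polynomial of the slow dynamics. Their condition still requires at least $m(L+\delta+s-1)+\delta$ Hankel columns, although the space to be spanned has dimension at most $mL+\operatorname{rk}E$.

For explicit systems with $n$ states, excitation of order $L+n$ is necessary if one input is to serve all controllable systems [6]. Van Waarde [7] avoided this cost by choosing each input from the preceding measurements. If $L$ exceeds the lag, his experiment produces no redundant column. Camlibel, van Waarde and Rapisarda [8] then found the shortest experiment for identification.

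These designs observe $y(t-1)$ before they select $u(t)$. This is impossible for descriptor systems with $s\ge2$, where $y(t-1)$ may depend on $u(t),\dots,u(t+s-2)$. Moreover, an output window may depend on unknown combinations of the inputs that follow it.

The present paper determines what this non-causality costs. Let $\ell$ be the observability index of the slow subsystem.

- One causal rule, which knows neither $q$ nor $\ell$, yields the conclusion of [2] with at most $m\max\{\ell+s-L,0\}$ redundant columns whenever $L\ge\ell$ (Theorem 3). Without controllability, the data span all windows attainable from the initial slow state.
- For deterministic causal rules and more than $m(s-1)$ outputs, this redundancy is optimal in the worst case (Theorem 5).
- For all $L,q,s\ge 1$, the length in [2] can be lowered to $(m+1)(L+q+s-1)-1-m\min\{L-1,q\}$. No deterministic causal rule guarantees a smaller length for all output dimensions (Corollary 7).

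The first stage of our rule is the rank-increasing step of [7], applied to windows with more inputs than outputs. The invariance argument behind it goes back to Hautus' proof of Heymann's lemma [9]. The new ingredients are a second stage, which excites only those future inputs that the outputs actually see, and the matching lower bound.

Section II collects the basics. Section III contains the fundamental lemma and its optimality. Section IV treats predictive control and an example, and Section V concludes.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $a_+=\max\{a,0\}$. Time intervals consist of integers, and $e_i$ is the $i$th unit vector. For a signal $f$, the vector $\mathbf f_{[a,b]}$ stacks $f(a),\dots,f(b)$ and is void if $b<a$. The Hankel matrix $H_L(\mathbf f_{[0,t]})$ has the columns $\mathbf f_{[\tau,\tau+L-1]}$, $0\le\tau\le t-L+1$. The shift is $(\sigma f)(t)=f(t+1)$. A member of a sequence of vectors is *old* if it lies in the span of its predecessors, and *new* otherwise.

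## II. Basics of descriptor systems and causal experiments

Consider
$$
Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad t\in\mathbb N_0, \tag{1}
$$
with $m\ge1$ inputs and $p\ge1$ outputs. We assume regularity, i.e., $\det(\lambda E-A)\not\equiv0$. In quasi-Weierstraß coordinates [10], the state splits into a slow part $z_1(t)\in\mathbb R^q$ and a fast part $z_2$ with
$$
\begin{aligned}
z_1(t+1)&=A_1z_1(t)+B_1u(t),\\
Nz_2(t+1)&=z_2(t)+B_2u(t),\\
y(t)&=C_1z_1(t)+C_2z_2(t)+Du(t).
\end{aligned}
$$
Here $N$ is nilpotent of index $s$, with $s=1$ if there is no fast part. Throughout, $d\doteq s-1$. Eliminating $z_2$ gives matrices $D_j$ with
$$
y(t)=C_1z_1(t)+\sum_{j=0}^{d}D_ju(t+j). \tag{2}
$$

The system is *R-controllable* if $(A_1,B_1)$ is controllable, and *R-observable* if $(C_1,A_1)$ is observable. Its *observability index* is the least $\ell\in\mathbb N$ with
$$
\bigcap_{i=0}^{\ell-1}\ker C_1A_1^i=\bigcap_{i\ge0}\ker C_1A_1^i. \tag{3}
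$$
This definition does not require R-observability, and $\ell\le\max\{q,1\}$.

The manifest behavior $\mathfrak B_{\rm m}$ is the shift-invariant vector space of all input-output trajectories $w=(u,y)$. We identify its restriction $\mathfrak B_{\rm m}[0,L-1]$ with a subspace of $\mathbb R^{(m+p)L}$. An element of this restriction is a linear function of $\mathbf u_{[0,L-1]}$, $z_1(0)$ and $Nz_2(L)$. Hence
$$
\dim\mathfrak B_{\rm m}[0,L-1]\le mL+q+\operatorname{rk}N=mL+\operatorname{rk}E. \tag{4}
$$

Let $\mathfrak B(\xi)$ be the set of trajectories with $z_1(0)=\xi$. It contains exactly one trajectory for each input and is a translate of the vector space $\mathfrak B(0)$. The *$(a,b)$-window* of $w$ at time $\tau$ is
$$
w_{a,b}(\tau)\doteq\begin{bmatrix}\mathbf u_{[\tau,\tau+a-1]}\\ \mathbf y_{[\tau,\tau+b-1]}\end{bmatrix}.
$$
For fixed $\xi$ we set
$$
\mathcal W_{a,b}\doteq\operatorname{span}\{w_{a,b}(\tau)\mid w\in\mathfrak B(\xi),\ \tau\in\mathbb N_0\}.
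$$
No Hankel matrix of depth $L$ recorded from $\xi$ can span more than $\mathcal W_{L,L}$. If the system is R-controllable, every slow state can be reached from $\xi$, and so $\mathcal W_{L,L}=\mathfrak B_{\rm m}[0,L-1]$.

By (2), the outputs that are certain to be determined before $u(t)$ is chosen are $y(0),\dots,y(t-s)$.

**Definition 1 (Causal rule).** A *causal rule* is a sequence of maps $\mathbf y_{[0,t-s]}\mapsto u(t)$, $t\in\mathbb N_0$. □

Such a rule is deterministic, and it has access to its own earlier inputs. Together with a system and a value $\xi$, it generates a unique trajectory in $\mathfrak B(\xi)$.

The next lemma shows that a list of linearly independent, sufficiently long windows can always be extended until it is a basis.

**Lemma 2 (Extension of windows).** *Let $\ell$ satisfy (3), and let $a\ge\ell+s$ and $b\ge\ell$.*

*(i) There is a matrix $\Theta$ with $y(\tau+\ell)=\Theta\, w_{\ell+s,\ell}(\tau)$ for all $w\in\mathfrak B_{\rm m}$ and $\tau\in\mathbb N_0$.*

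*(ii) Let $w\in\mathfrak B(\xi)$ and $K\in\mathbb N$, and suppose that $\mathcal S\doteq\operatorname{span}\{w_{a,b}(\tau)\mid\tau<K\}$ differs from $\mathcal W_{a,b}$. Then some $w'\in\mathfrak B(\xi)$ satisfies $w'_{a,b}(\tau)=w_{a,b}(\tau)$ for $\tau<K$ and $w'_{a,b}(K)\notin\mathcal S$.*

*Proof.* By (2), $y(\tau+i)-C_1A_1^iz_1(\tau)$ is a fixed linear function of $\mathbf u_{[\tau,\tau+i+d]}$. By (3), the rows of $C_1A_1^\ell$ are linear combinations of the rows of $C_1A_1^i$, $i<\ell$. This proves (i).

Suppose that (ii) fails. Taking $w'=w$ shows $w_{a,b}(K)\in\mathcal S$. We claim that every $v\in\mathfrak B_{\rm m}$ satisfies
$$
v_{a,b}(0)\in\mathcal S\ \Longrightarrow\ v_{a,b}(1)\in\mathcal S. \tag{5}
$$

First let $v_{a,b}(0)=0$. Then the initial slow state of $v$ lies in the subspace (3), so $v\in\mathfrak B(0)$. The first $d$ inputs of $v$ vanish. Hence, by (2), prefixing $v$ with $K-1$ zeros gives a trajectory $\tilde v\in\mathfrak B(0)$. The trajectory $w+\tilde v$ has the same first $K$ windows as $w$. Its next window, $w_{a,b}(K)+v_{a,b}(1)$, must therefore lie in $\mathcal S$. Thus $v_{a,b}(1)\in\mathcal S$.

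In general, write $v_{a,b}(0)=\sum_{\tau<K}\alpha_\tau w_{a,b}(\tau)$ and apply the first case to $v-\sum_{\tau<K}\alpha_\tau\sigma^\tau w$. Since $w_{a,b}(1),\dots,w_{a,b}(K)\in\mathcal S$, we obtain (5).

By (5) and shift invariance, all windows of $w$ lie in $\mathcal S$. The same holds for each $v\in\mathfrak B(0)$. Indeed, prefixing its input with $a+b+d$ zeros exhibits $v$ as a shift of a trajectory whose first window vanishes. As $\mathfrak B(\xi)=w+\mathfrak B(0)$, we get $\mathcal S=\mathcal W_{a,b}$, a contradiction. ∎

For the lower bounds we use two standard realizations.

**(R1)** The solutions of a recursion
$$
y(t+\ell)=\sum_{i=0}^{\ell-1}P_iy(t+i)+\sum_{i=0}^{\ell}Q_iu(t+i)
$$
are the input-output trajectories of an explicit system in block observer form. It has $p\ell$ states, and its $\ell$-step observability matrix is invertible. For $p=1$, it is controllable if $\lambda^\ell-\sum_iP_i\lambda^i$ and $\sum_iQ_i\lambda^i$ have no common zero. See [11].

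**(R2)** The stacked signal $z_2(t)=(u(t+d),\dots,u(t))$ is the state of a fast subsystem of index $s$. Here $N$ is the block upper shift and $B_2=-[\,0\ \cdots\ 0\ \ I_m\,]^\top$.

## III. The fundamental lemma with shortest experiments

Let $(\bar u,\bar y)$ be the recorded trajectory. As in [2], an experiment with $T$ input samples provides the matrix
$$
\mathcal H_K\doteq\begin{bmatrix}H_L(\bar{\mathbf u}_{[0,T-s]})\\ H_L(\bar{\mathbf y}_{[0,T-s]})\end{bmatrix},\qquad T=K+L+s-2, \tag{6}
$$
which has $K$ columns. Minimizing $T$ thus means minimizing $K$.

**Theorem 3 (Fundamental lemma with causal input design).** *Let $m,p,L,s\in\mathbb N$, and let $\mathbb U\subset\mathbb R^m$ have non-empty interior. There is a causal rule with values in $\mathbb U$ that has the following property. For every regular system (1) of nilpotency index at most $s$, with slow dimension $q$ and observability index $\ell$, and for every $\xi\in\mathbb R^q$,*
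$$
\operatorname{im}\mathcal H_K=\mathcal W_{L,L}
$$
*holds in each of the following cases:*

*(a) $L\ge\ell$ and $K\ge\dim\mathcal W_{L,L}+m(\ell+s-L)_+$;*

*(b) $K\ge m(\max\{L,\ell+1\}+s-1)+q$.*

*For an R-controllable system this means that $(u,y)\in\mathfrak B_{\rm m}[0,L-1]$ if and only if there is $\alpha\in\mathbb R^K$ with*
$$
\mathcal H_K\alpha=\begin{bmatrix}\mathbf u_{[0,L-1]}\\ \mathbf y_{[0,L-1]}\end{bmatrix}.
$$

*Proof.* We define the rule, analyze its two stages, and then count dimensions.

*Step 1: the rule.* For each $j\in\mathbb N$ we define a *test* that treats $j$ as the observability index. Put
$$
a=\max\{L,j+s\},\qquad b=\max\{L,j\},\qquad \varphi(\tau)=w_{j+s,j}(\tau),\qquad\psi(\tau)=w_{a,b}(\tau),
$$
where $w=(u,y)$ is the trajectory being generated. Note that $\varphi(\tau)$ is a subvector of $\psi(\tau)$. From time $j+d$ on, test $j$ excludes certain values of $u(t)$.

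*Stage 1.* At time $t=\tau+j+d$, all entries of $\varphi(\tau)$ except $u(t)$ are known, because its last output is $y(t-s)$. Let $V_t$ be the set of values of $u(t)$ for which $\varphi(\tau)$ is old. This set is empty or an affine subspace. If $V_t\neq\mathbb R^m$, the test excludes $V_t$. Otherwise it sets $K_1=\tau$ and $t_1=t$, and passes to Stage 2 before $u(t_1)$ is chosen.

Stage 1 makes $\varphi(0),\varphi(1),\dots$ linearly independent, so it ends. Also $K_1\ge1$, since $V_{j+d}\subset\{0\}$.

*Stage 2.* The outputs up to time $t_1-s=K_1+j-1$ are known. Let $\hat\Theta$ be the solution of least Frobenius norm of
$$
\hat\Theta\varphi(\tau)=y(\tau+j),\qquad 0\le\tau<K_1.
$$
It exists by linear independence. The recursion $y(\tau+j)=\hat\Theta\varphi(\tau)$ predicts every later output as an affine function of the inputs $u(t_1),u(t_1+1),\dots$

Let $\Delta_K$ be the Gram determinant of the predicted vectors $\psi(0),\dots,\psi(K-1)$. It is a known polynomial in finitely many of these inputs. We have $\Delta_{K_1}\not\equiv0$, and $\Delta_K\equiv0$ for $K>ma+pb$. Let $K_2$ be the largest $K$ with $\Delta_K\not\equiv0$. At each time $t\ge t_1$, the test excludes those values of $u(t)$ whose substitution, after that of the earlier inputs, turns $\Delta_{K_2}$ into the zero polynomial.

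At any time only finitely many tests are active, and each excludes a proper algebraic subset of $\mathbb R^m$. The remaining values form an open dense set. The rule selects the first of them in a fixed enumeration of the rational points in the interior of $\mathbb U$. This rule is causal and depends only on $m,p,L,s,\mathbb U$.

*Step 2: Stage 1 spans $\mathcal W_{\ell+s,\ell}$.* From now on consider the test $j=\ell$. Suppose that $\varphi(0),\dots,\varphi(K_1-1)$ do not span $\mathcal W_{\ell+s,\ell}$. Lemma 2(ii) gives $w'\in\mathfrak B(\xi)$ with the same first $K_1$ windows of shape $(\ell+s,\ell)$ and a new window at time $K_1$. The inputs of $w'$ and $w$ agree up to time $t_1-1$. Hence their outputs agree up to time $t_1-s$. It follows that $u'(t_1)\notin V_{t_1}$, contrary to $V_{t_1}=\mathbb R^m$.

Consequently $\hat\Theta$ agrees on $\mathcal W_{\ell+s,\ell}$ with the matrix $\Theta$ of Lemma 2(i). The predictions of Stage 2 are therefore exact for every continuation of the input.

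*Step 3: Stage 2 yields a basis of $\mathcal W_{a,b}$.* The vectors $\psi(0),\dots,\psi(K_1-1)$ are linearly independent. Repeated use of Lemma 2(ii) gives a trajectory in $\mathfrak B(\xi)$ that keeps these windows and whose first $\dim\mathcal W_{a,b}$ windows are linearly independent. The kept windows contain all inputs up to time $t_1-1$, since $a\ge\ell+s$. This trajectory is thus one of the continuations considered in Stage 2.

Hence $K_2\ge\dim\mathcal W_{a,b}$. Equality holds because all predicted windows lie in $\mathcal W_{a,b}$. By construction, $\Delta_{K_2}$ does not vanish at the inputs actually applied. So the recorded windows $\psi(0),\dots,\psi(K_2-1)$ form a basis of $\mathcal W_{a,b}$.

*Step 4: counting.* Deleting entries maps $\mathcal W_{a,b}$ onto $\mathcal W_{L,L}$, and maps $\psi(\tau)$ to column $\tau$ of the Hankel matrix. Therefore $\operatorname{im}\mathcal H_K=\mathcal W_{L,L}$ for all $K\ge K_2$.

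If $L\ge\ell$, exactly $m(\ell+s-L)_+$ entries are deleted. Hence $K_2\le\dim\mathcal W_{L,L}+m(\ell+s-L)_+$, which gives (a).

For any $L$, equation (2) shows that an $(a,b)$-window is a fixed linear function of the slow state and of $\max\{a,b+d\}=\max\{L,\ell+1\}+d$ consecutive inputs. This gives (b). ∎

For an R-controllable system and $L\ge\ell+s$, we may take $K=\dim\mathfrak B_{\rm m}[0,L-1]$. No experiment can be shorter, even one designed with full knowledge of the system. By (4), its length satisfies
$$
T\le(m+1)L+\operatorname{rk}E+s-2 .
$$

**Remark 4 (Prior knowledge and stopping).** The proof uses $s$ only through (2). Thus $s$ may be replaced by any smaller positive integer for which (2) holds, such as the structured index of [3]. No test restricts $u(0),\dots,u(s-1)$, so these inputs may be dictated by a consistent initial value.

If some $j\ge\ell$ is known, test $j$ alone suffices and gives the bounds with $j$ in place of $\ell$. If also $L>j$, then $t_1\le K_2+L+s-2$, so the test determines the experiment length in time to stop. □

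We now show that the redundancy in Theorem 3(a) cannot be avoided.

**Theorem 5 (The cost of non-causality).** *Let $1\le\ell\le L<\ell+s$ and $p>m(s-1)$. For every causal rule there are a regular, R-controllable and R-observable system, with nilpotency index $s$ and observability index at most $\ell$, and an initial value $\xi$ such that*
$$
\operatorname{im}\mathcal H_K=\mathfrak B_{\rm m}[0,L-1]\quad\Longrightarrow\quad K\ge\dim\mathfrak B_{\rm m}[0,L-1]+m(\ell+s-L).
$$

*Proof.* We first feed the rule with artificial outputs that create redundant columns. Afterwards we construct a system that produces these outputs.

*Step 1: the outputs.* For the sequence $w=(u,y)$ under construction, abbreviate
$$
c(\tau)=w_{\ell,\ell}(\tau),\quad \rho(\tau)=w_{\ell+1,\ell}(\tau),\quad g(\tau)=w_{\ell,\ell-1}(\tau),\quad h(\tau)=w_{\ell+d,\ell-1}(\tau).
$$
Set $y(0)=\dots=y(\ell-2)=0$. In round $\tau=0,1,\dots$ we choose $y(t)$ for $t=\tau+\ell-1$. At this point the rule has already determined $u(0),\dots,u(t+d)$. So $g(\tau)$, $h(\tau)$ and, for $\tau\ge1$, $\rho(\tau-1)$ are known. We use the first of the following cases that applies.

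- **(A)** If $\tau\ge1$ and $\rho(\tau-1)=\sum_{i<\tau-1}\gamma_i\rho(i)$ is old, set $y(t)=\sum_i\gamma_iy(i+\ell)$.
- **(B)** If $h(\tau)=\sum_{i<\tau}\gamma_ih(i)$ is old, set $y(t)=\sum_i\gamma_iy(i+\ell-1)$.
- **(C)** If $g(\tau)$ is old, let $y(t)$ be the first of $e_1,e_2,\dots$ not yet used in this case.
- **(D)** Otherwise set $y(t)=0$.

The vector $g$ arises from $h$ by deleting $md$ entries. Hence
$$
\operatorname{rk}[h(0)\ \cdots\ h(\tau)]-\operatorname{rk}[g(0)\ \cdots\ g(\tau)]
$$
is non-decreasing in $\tau$ and at most $md$. It increases in every round of type (C). Thus (C) occurs at most $md<p$ times. The construction is therefore well defined, and the last output component $y_p$ vanishes identically.

Case (A) ensures that there is a matrix $\Theta_0$ with
$$
y(\tau+\ell)=\Theta_0\rho(\tau)\qquad\text{for all }\tau\in\mathbb N_0. \tag{7}
$$

*Step 2: runs of old windows.* In case (A) we have $c(\tau)=\sum_i\gamma_ic(i+1)$, and in case (B) we have $c(\tau)=\sum_i\gamma_ic(i)$. In both cases $c(\tau)$ is old. In case (C), $c(\tau)$ is new because of the unused unit vector. In case (D), it is new because its subvector $g(\tau)$ is new. If $c(\tau)$ is new, then so is $\rho(\tau)$, and round $\tau+1$ is not of type (A).

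A *run* starts at a round $\tau$ of type (B). It ends at the first round $\tau'\ge\tau$ for which $\rho(\tau')$ is new, and $\tau'=\infty$ is allowed. Its rounds after the first are of type (A), and every round of type (A) belongs to a run. Denote the successive runs by $[\tau_i,\tau_i']$. They are disjoint.

Outside the runs $c(\tau)$ is new, which can happen at most $(m+p)\ell$ times. So there is a first run, and every finite run is followed by another. Moreover, the rounds in which $\rho(\tau)$ is new and $c(\tau)$ is old are exactly the ends of runs. Hence
$$
\operatorname{rk}[\rho(0)\ \cdots\ \rho(\tau_i-1)]-\operatorname{rk}[c(0)\ \cdots\ c(\tau_i-1)]=i-1. \tag{8}
$$

The coefficients in round $\tau_i$ define a monic polynomial $\pi_i$ of degree $\tau_i$. The signal $\pi_i(\sigma)w$ has zero inputs on $[0,\ell+d-1]$ and zero outputs on $[0,\ell-1]$. It also obeys the recursion (7), so
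$$
\pi_i(\sigma)w=0\quad\text{on }[0,\ell+d-1]. \tag{9}
$$
By (9), $\rho(\tau_i+k)$ is old for $0\le k<d$. Thus $\tau_i'\ge\tau_i+d$. Again by (9),
$$
w_{L,L}(\tau_i+k)\ \text{ is old for }\ 0\le k\le\ell+d-L. \tag{10}
$$
Since $L\ge\ell$, the $\ell+s-L$ times in (10) all belong to the $i$th run.

*Step 3: a controllable system.* If one of the first $m$ runs is infinite, let $j$ be its number. Otherwise let $j=m$. By (8), the values of $u(\tau_j+\ell)$ that would make $\rho(\tau_j)$ old form an affine subspace of dimension $j-1<m$. Choose $v\in\mathbb R^m$ outside it.

Put $t_0=\tau_j+\ell$, and choose $\kappa\in\mathbb R$ such that $\lambda^{t_0+1}-\kappa$ and $\pi_1(\lambda)$ are coprime. Define an auxiliary sequence by
$$
\tilde w(t)=\begin{cases}w(t),&0\le t<t_0,\\ (v,e_p),&t=t_0,\\ \kappa\,w(t-t_0-1),&t_0<t\le t_0+\ell.\end{cases}
$$
Its windows satisfy $\tilde\rho(\tau)=\rho(\tau)$ for $\tau<\tau_j$, and $\tilde\rho(\tau_j)$ is new by the choice of $v$. For $\tau_j<\tau\le t_0$, the vector $\tilde\rho(\tau)$ contains the entry $\tilde y_p(t_0)=1$ at a position where all its predecessors vanish. So it is new as well.

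Hence there is a matrix $\Theta$ that agrees with $\Theta_0$ on $\rho(0),\dots,\rho(\tau_j-1)$ and satisfies
$$
\tilde y(\tau+\ell)=\Theta\tilde\rho(\tau),\qquad 0\le\tau\le t_0.
$$

Realize this recursion by (R1), with state matrix $F$ and reachable subspace $\mathcal R$. Let $\tilde x$ be the state sequence of $\tilde w$, and put $\xi=\tilde x(0)$. Then $\tilde x(\tau)$ is a fixed linear function of $\tilde c(\tau)$, and $\tilde x(\tau)-F^\tau\xi\in\mathcal R$.

We have $\tilde c(\tau)=c(\tau)$ for $\tau\le\tau_j$, so (9) gives $\pi_1(F)\xi\in\mathcal R$. The identity $\tilde c(t_0+1)=\kappa\tilde c(0)$ gives $(F^{t_0+1}-\kappa I)\xi\in\mathcal R$. Since $\mathcal R$ is $F$-invariant, Bézout's identity yields $\xi\in\mathcal R$.

Take the restriction of the realization to $\mathcal R$ as slow subsystem, and append the fast subsystem (R2) with $C_2=0$. The resulting descriptor system is regular, R-controllable and R-observable. Its nilpotency index is $s$, and its observability index is at most $\ell$. Its behavior contains an extension of $\tilde w$. In particular, by shift invariance, it contains a trajectory with $y_p(0)\ne0$.

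*Step 4: counting.* For $\tau<\tau_j'$, the vector $\rho(\tau)$ lies in the span of $\rho(0),\dots,\rho(\tau_j-1)$. Thus $y(\tau+\ell)=\Theta\rho(\tau)$ for these $\tau$. Apply the rule to the system of Step 3, starting from $\xi$. By induction on time, the recorded trajectory coincides with $w$ up to time $\tau_j'+\ell-1$.

Suppose that $\mathcal H_K$ spans $\mathfrak B_{\rm m}[0,L-1]$. Then it contains a non-zero sample of $\bar y_p$. Its last sample is taken at time $K+L-2$, so
$$
K+L-2\ge\tau_j'+\ell.
$$
In particular $\tau_j'$ is finite, and hence $j=m$.

For $i\le m$, the windows in (10) end no later than time $\tau_m+\ell+d-1\le\tau_m'+\ell-1$. They are therefore $m(\ell+s-L)$ old columns of $\mathcal H_K$ at distinct positions. This proves the assertion. ∎

**Remark 6 (Visible anticipation).** In this construction the state anticipates the input, but the output does not. With one more output, we may append the measurement $u_1(t+d)$, which makes the transfer function improper for $s\ge2$. This measurement tells the rule nothing new, and it raises $\dim\mathfrak B_{\rm m}[0,L-1]$ by at most $d$. So at least $m(\ell+s-L)-d$ redundant columns can still be forced. □

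The length bound in [2] depends only on $m,L,q,s$. We can now give the best bound of this form.

**Corollary 7 (Optimal a priori length).** *Let $m,L,q,s\in\mathbb N$. Call a length $T$ sufficient if, for every $p$, some causal rule achieves $\operatorname{im}\mathcal H_K=\mathfrak B_{\rm m}[0,L-1]$ in (6) for all regular, R-controllable systems with these parameters and all $\xi$. The least sufficient length is*
$$
T^\star=(m+1)(L+q+s-1)-1-m\min\{L-1,q\}.
$$

*Proof.* The length $T^\star$ corresponds to $K^\star=m(\max\{L,q+1\}+d)+q$ columns. It is sufficient by Theorem 3(b), since $\ell\le q$.

For $L\ge q+1$, take any controllable slow subsystem, the fast subsystem (R2), and $y=(z_1,z_2)$. Then $\dim\mathfrak B_{\rm m}[0,L-1]=m(L+d)+q=K^\star$, so fewer columns cannot span.

For $L\le q$ we adapt the idea of the converse in [6]. Let $K<K^\star=m(q+s)+q$ and $p=1$. Let $u$ be the input that a given rule produces when all outputs are zero. The vectors $\mathbf u_{[\tau,\tau+q+d]}$ with $0\le\tau<K-q$ are too few to span $\mathbb R^{m(q+s)}$. So there is a non-zero polynomial row $\eta$ of degree at most $q+d$ with $(\eta(\sigma)u)(\tau)=0$ for these $\tau$.

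Choose a real monic polynomial $\chi$ of degree $q$ that has no common zero with $\eta$, and consider the system $\chi(\sigma)y=\eta(\sigma)u$. Write $\eta=\chi\eta_1+\eta_0$ with $\deg\eta_1\le d$ and $\deg\eta_0<q$. Realize $y-\eta_1(\sigma)u$ by (R1) and $\eta_1(\sigma)u$ by (R2). This gives a regular, R-controllable system with slow dimension $q$ and index $s$.

Choose $\xi$ such that the input $u$ gives $y(0)=\dots=y(q-1)=0$. Then $u$ gives $y=0$ on $[0,K-1]$. By induction on time, the rule applied to this system records the same outputs on $[0,K-1]$. The first output row of $\mathcal H_K$ is thus zero, although the behavior contains trajectories with $y(0)\neq0$. ∎

## IV. Data-driven control with a minimal Hankel matrix

### A. Optimal and predictive control

Let system (1) be R-controllable with $q\ge1$, and put $\theta=q+s-1$. For a prediction horizon $M\ge1$, the scheme in [2] minimizes
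$$
\sum_{k=0}^{M-1}\hat y(t+k)^\top Q\,\hat y(t+k)+\hat u(t+k)^\top R\,\hat u(t+k) \tag{11}
$$
over trajectories $(\hat u,\hat y)$ on $[t-\theta,t+M-1]$. These must match the last $\theta$ measurements and satisfy a terminal constraint. The required window length is $L=M+\theta$.

**Proposition 8 (Equivalence without redundancy).** *Record the data with the rule of Theorem 3 for $L=M+\theta$, and let $K=\dim\mathfrak B_{\rm m}[0,L-1]$. In problem (11), substitute $\mathcal H_K\alpha$ for the stacked trajectory $(\hat u,\hat y)$. Then $\alpha\mapsto\mathcal H_K\alpha$ is a bijection between the feasible points of the two problems, and also between their minimizers.*

*Proof.* We have $L\ge q+s\ge\ell+s$. By Theorem 3(a), the columns of $\mathcal H_K$ form a basis of $\mathfrak B_{\rm m}[0,L-1]$. By R-controllability, the restriction of $\mathfrak B_{\rm m}$ to any other interval of length $L$ is the same subspace. The substitution is therefore a change of coordinates. ∎

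Predictive control of this type thus never incurs the redundancy of Theorem 5. The vector $\alpha$ has at most $mL+\operatorname{rk}E$ entries, whereas the excitation condition in [2] forces at least $m(L+q+s-1)+q$.

For instance, let $m=10$, $q=20$, $s=3$, $\operatorname{rk}E=22$ and $L=40$. Then $463$ samples and $422$ columns suffice. The lemma in [2] asks for $692$ samples, which give $651$ columns.

### B. Example

The following system shows what Stage 2 does. Let $m=2$ and
$$
y(t)=\beta\,u(t+1),
$$
where the row $\beta\ne0$ is unknown. Here $q=0$, $\ell=1$ and $s=2$. For $L=3$ we have $\dim\mathfrak B_{\rm m}[0,2]=7$.

Use the test $j=1$ alone, as in Remark 4. The inputs
$$
u(0),\dots,u(7)=0,\ 0,\ e_1,\ 0,\ 0,\ e_2,\ 0,\ 0
$$
pass Stage 1, which ends with $K_1=6$ and $t_1=8$. The outputs $y(1)=\beta e_1$ and $y(4)=\beta e_2$ reveal $\beta$.

Number the Hankel columns from $0$. Subtract from column $6$ the combination of columns $0$ and $3$ that has the same input part. All entries of the difference vanish except the last, which equals $\beta u(9)$. Stage 2 therefore selects $u(9)\notin\ker\beta$, and the seven columns form a basis after $T=10$ samples. No value of $u(9)$ fixed in advance achieves this for every $\beta\ne0$. The lemma in [2] asks for $T\ge14$.

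## V. Conclusions

For regular, R-controllable descriptor systems, a causal experiment can produce a Hankel matrix whose columns form a basis of the behavior, provided that $L\ge\ell+s$. For $\ell\le L<\ell+s$ and more than $m(s-1)$ outputs, the least worst-case number of redundant columns is exactly $m(\ell+s-L)$. All results concern exact data, and the lower bounds concern deterministic rules that must succeed on every admissible system. We have not determined the optimal redundancy for fewer outputs, nor studied the conditioning of the resulting Hankel matrices.
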